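# Detecting Higher-Order Interactions in Phase Dynamics from the Response of One Macroscopic Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when many-body interactions among phase oscillators can be replaced by pairwise ones without changing the macroscopic response. The interactions are unknown trigonometric polynomials with bounded degree, delays, and total strength per oscillator. A weak common force acts on all oscillators through two Fourier modes, and the trial average of one real order parameter is recorded. If the system starts incoherently or has nondegenerate noise, every weighted motif density of its hypernetwork is a limit of linear combinations of these records, uniformly in the number of oscillators. For an incoherent start, the densities conversely determine the records. It follows that pairwise networks of bounded degree, delay, and strength, whatever their size, wiring, and hidden units, can imitate an incoherently started hypernetwork only if its many-body terms can simply be deleted. Without the bound on strength, every such hypernetwork can be imitated.

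---

Phase reduction describes a population of rhythmic units by one angle per unit [1]. The resulting interactions are usually taken to be pairwise. However, terms involving three or more phases appear beyond the leading order [2], and they produce multistability and abrupt synchronization [3,4]. Whether data can ever require such terms is under debate, since effective pairwise models can reproduce given trajectories, and collective phenomenology need not identify a mechanism [5,6]. The higher-order Kuramoto model is known to differ macroscopically from the ordinary Kuramoto model, yet a pairwise network can be tuned to match the linear stability of a higher-order one (see the review [7]).

Reconstruction of many-body terms has relied on time series of individual units [8]. Yamaguchi and Terada [9] showed that, for pairwise all-to-all coupling, responses of order parameters to weak forces already reveal the coupling function, the frequency distribution, and the delay. Later work treats Stuart–Landau units with a few microscopic observations [10], and pairwise networks with perturbations localized at single nodes [11]. These macroscopic methods take the pairwise form as given. Testing that form is harder, because the alternative is an arbitrary network, with heterogeneous links, delays, and unobserved units. Moreover, different networks can have the same macroscopic limit [12].

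Here we show that the response approach of [9], with time-dependent forces, decides this question. We identify the information contained in the response and find that it includes the order of the interactions.

We consider $N$ units obeying

$$
d\theta_j=[v_j(t)+H(\theta_j,t)]\,dt+\sqrt{2D_j}\,dB_j\qquad(t>0),\tag{1}
$$

$$
v_j(t)=\sum_\alpha\gamma_{j\alpha}\exp\Big[im_0\theta_j(t)+i\sum_{l=1}^{r}m_l\theta_{k_l}(t-\tau_l)\Big],\tag{2}
$$

with independent Brownian motions $B_j$. The sum runs over finitely many *terms* $\alpha$. A term consists of an integer $m_0$ and an unordered set of $r\ge0$ triples $(k_l,m_l,\tau_l)$. Its *sources* $k_l$ are distinct and differ from $j$, and their modes $m_l$ are nonzero integers. Reversing all modes conjugates $\gamma_{j\alpha}$, so $v_j$ is real.

Such a term has $r+1$ *bodies*. The one-body terms include the natural frequency. A system is *$q$-body* if no term has more than $q$ bodies. *Pairwise* means two-body, so that the inputs from different sources add. We fix positive constants $M,K,\bar\tau$ and assume

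$$
\sum_{l=0}^r|m_l|\le M,\qquad \sum_\alpha|\gamma_{j\alpha}|\le K,\qquad 0\le D_j\le K,\qquad 0\le\tau_l\le\bar\tau .\tag{3}
$$

Sparse and dense networks are both allowed. Apart from a self-coupling of order $1/N$, the model of [9] is included when its frequencies are bounded and its coupling function has finitely many modes.

We allow two preparations. In the *incoherent start*, $\theta_j(t)=\phi_j$ for $t\le0$, with independent uniform phases $\phi_j$. In the *noisy start*, all $D_j\ge1/K$, and the history is any continuous path independent of the future noise. It may, for instance, be synchronized.

The only observed signal is

$$
y_S(H,t)=\mathbb E\sum_{j=1}^Np_j\cos\theta_j(t),\qquad p_j\ge0,\quad\sum_jp_j=1 .\tag{4}
$$

Units with $p_j=0$ are *hidden*. A *system* $S$ consists of $N$, the terms, the $D_j$, the $p_j$, and the preparation, all unknown. We write $\mathcal S$ for the class of all systems obeying (3). The force is

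$$
H(\theta,t)=\sum_{m=1,2}[a_m(t)\cos m\theta+b_m(t)\sin m\theta],\tag{5}
$$

with step functions $a_m,b_m$. It is *weak* if they are bounded by $\eta$, an arbitrarily small number fixed once and for all.

The response will be compared with weighted pattern counts. A *motif* $F$ is built from a root vertex $o$ by adding finitely many hyperedges. A hyperedge $e$ has a target $a$ that is already present, and distinct sources $b_1,\dots,b_r\ne a$, each old or new. It carries modes $(m_0;m_1,\dots,m_r)$ and a continuous function $f$ on $[0,\bar\tau]^r$.

Let $\varphi$ map the vertices to units. A term of the unit $\varphi(a)$ *matches* $e$ if its own mode is $m_0$ and its sources are exactly the $\varphi(b_l)$, with modes $m_l$. Writing $\tau_l$ for its delay from $\varphi(b_l)$, we define

$$
\kappa_e(\varphi)=\sum_{\alpha\text{ matching }e}\gamma_{\varphi(a)\alpha}\,f(\tau_1,\dots,\tau_r),
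$$

$$
\mu_F(S)=\sum_{\varphi\text{ injective}}p_{\varphi(o)}\prod_bD_{\varphi(b)}^{s_b}\prod_e\kappa_e(\varphi).\tag{6}
$$

The integers $s_b\ge0$ are part of the motif. The *motif density* $\mu_F$ is bounded on $\mathcal S$ by (3). It is a hypergraph version of the quantities used in traffic distributions of matrices [13].

**Theorem 1.** *(a) For every motif $F$ and $\varepsilon>0$, there are finitely many weak forces $H_i$, times $t_i$, and constants $c_i$ such that*

$$
\Big|\mu_F(S)-\sum_ic_i\,y_S(H_i,t_i)\Big|<\varepsilon\qquad\text{for all }S\in\mathcal S.\tag{7}
$$

*(b) On the incoherently started systems in $\mathcal S$, every response $y_S(H,t)$ is a uniform limit of finite linear combinations of motif densities.*

The main point is (a). Part (b) is in the spirit of tree expansions for dense networks [14] and local limits for sparse ones [15,16]. Since each trial returns a number in $[-1,1]$, Eq. (7) also shows that the number of independent trials needed for a given accuracy and confidence does not grow with $N$.

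We call a sequence of systems *bounded* if it obeys (3) with common constants. Two sequences are *equivalent* if $y_{S_n}(H,t)-y_{S_n'}(H,t)\to0$ for every weak $H$ and every $t>0$. Their sizes, weights $p_j$, and preparations may differ. Let $S^{(q)}$ be obtained from $S$ by deleting all terms with more than $q$ bodies.

**Theorem 2.** *Let $q\ge2$, and let $S_n$ be a bounded sequence of incoherently started systems. The following are equivalent.*

*(i) $S_n$ is equivalent to some bounded sequence of $q$-body systems.*

*(ii) $\mu_F(S_n)\to0$ for every motif having a hyperedge with more than $q$ bodies.*

*(iii) $S_n$ is equivalent to $S_n^{(q)}$.*

*The implication (i)$\Rightarrow$(ii) also holds for noisy starts.*

*Proof.* Assume (i), and choose $\mathcal S$ to contain both sequences. By (7), the differences of their motif densities tend to zero. The densities in (ii) vanish on $q$-body systems, which gives (ii). Every other motif has the same density in $S_n$ and $S_n^{(q)}$, so (ii) and Theorem 1(b) give (iii). Finally, (iii) is a special case of (i). ∎

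Thus, under (3), a macroscopic effect of many-body terms cannot be reproduced by any choice of pairwise wiring, coupling functions, delays, or hidden units. The next theorem examines two hypotheses: that the force reaches every unit, and that the strength is bounded.

**Theorem 3.** *(a) If the systems $S_n$ have no delays, Theorem 2 remains true when the imitating systems in (i) may contain hidden units on which $H$ does not act. The imitating systems may still have delays.*

*(b) For every incoherently started $S\in\mathcal S$ and every $\Lambda\ge1$, there is a pairwise system $S_\Lambda$ with hidden units, obeying (3) with $K$ replaced by $C\Lambda$, such that $y_{S_\Lambda}(H,t)\to y_S(H,t)$ as $\Lambda\to\infty$. The convergence holds for every $H$ and $t$, uniformly in $S$.*

The construction behind (7) has three steps, proved in Appendices A and B.

**Procedure-1** tags units. We use the mode $n_j$ in $e^{i\sum_jn_j\theta_j}$ as a label on unit $j$. Commutators of the forces produce all Fourier modes, as in nonlinear observability theory [17]. High modes of a common force then act like independent noise, an effect known for transport equations [18]. Together these allow labels to be selected, changed, and erased.

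**Procedure-2** multiplies an observable by the drift of one tagged unit. Over a short time, the drift of unit $j$ enters with the factor $n_j$ and its noise with $n_j^2$. Three values of its label therefore separate both from everything else. The sources of the drift acquire labels in turn.

**Procedure-3** handles delays. A delayed source is labeled at an earlier time, and the other labels must be carried back to that time undisturbed. We multiply all labels by three different factors and extrapolate to the factor zero, which freezes the dynamics. The idea is borrowed from Richardson extrapolation in quantum error mitigation [19].

We illustrate the results with two models.

**Model-1** adds a three-body term of the type used in [4] to the model of [9]:

$$
v_j=\omega_j+\frac1N\sum_k\Gamma\big(\theta_j(t)-\theta_k(t-\tau)\big)+\frac{J}{N^2}\sum_{k,l}\sin\big[2\theta_k(t-\tau')-\theta_l(t-\tau')-\theta_j(t)\big].
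$$

Here the indices are distinct, $p_j=1/N$, and (3) is assumed. The motif with one hyperedge of modes $(-1;2,-1)$ has density $Jf(\tau',\tau')/(2i)+O(1/N)$. Within this model, the limiting response therefore determines $J$, and also $\tau'$ if $J\ne0$. For $J\ne0$, no bounded sequence of pairwise systems reproduces the response as $N\to\infty$.

**Model-2** is any single system $S\in\mathcal S$. Call a unit *upstream* if $p_j>0$, or if it is a source of a nonzero term of an upstream unit. Suppose that an upstream unit has a nonzero term with three or more bodies. Turn a chain of terms leading to it, together with that term, into a motif, choosing each $f$ to isolate the chosen delays. Then add the complex conjugate of each hyperedge. The resulting density is $\sum_\varphi p_{\varphi(o)}\prod_e|\kappa_e(\varphi)|^2>0$. If there is no such term, deleting the many-body terms does not affect (4). Hence the constant sequence $S$ is equivalent to a bounded pairwise sequence exactly when its upstream part is already pairwise.

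To summarize, the response of one macroscopic signal determines the motif densities of a delayed phase hypernetwork. For an incoherent start, many-body terms are either macroscopically negligible or impossible to imitate with pairwise couplings obeying (3). The order of an interaction refers here to the phase coordinates in which the force and the signal take the forms (5) and (4). Our proof uses analytic continuation and gives no useful bound on the constants $c_i$, so the design of an efficient experiment remains open.

## Appendix A: Operations on macroscopic observables

Constants $C$ and terms $O(\cdot)$ are uniform over $\mathcal S$. They may depend on the forces, the times, the motif, and auxiliary integers.

Let $\mathcal R$ be the closed complex span of the functions $S\mapsto y_S(H,t)$, with $H$ weak, in the Banach space of bounded functions on $\mathcal S$. Theorem 1(a) states that $\mu_F\in\mathcal R$.

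We use the following *continuation principle*. If a real-analytic function from $\mathbb R$ to this Banach space has all its Taylor coefficients at $0$ in $\mathcal R$, then all its values lie in $\mathcal R$. Indeed, its image in the quotient by $\mathcal R$ vanishes identically.

### 1. From weak forces to kicks

A *kick* applies to every phase the time-one flow of a real combination $X$ of $\cos\theta,\sin\theta,\cos2\theta,\sin2\theta$. A *protocol* $\pi$ up to time $t$ is a finite ordered list of kicks at times in $(0,t]$, with $H=0$ otherwise. Simultaneous kicks are allowed, and paths are right-continuous.

**Lemma 1.** *For every protocol up to time $t$, the function $S\mapsto\mathbb E^\pi\sum_jp_j\cos\theta_j(t)$ belongs to $\mathcal R$.*

*Proof.* Consider the force $aH$, with $H$ of the form (5). After the noise is subtracted, (1) is an integral equation whose right-hand side is entire in $a$ and in the phases. On the strip $|\operatorname{Im}\theta_j|\le1$, its Lipschitz constant in the maximum norm is bounded independently of $S$, by (3).

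By Picard iteration and Gronwall's inequality, the solution extends holomorphically to a disc around each real $a$ and stays in the strip. The radius is independent of $S$, the history, and the noise. Cauchy's estimates show that $a\mapsto y(aH,t)$ is real-analytic in the Banach space. It lies in $\mathcal R$ for small $a$, and hence for all $a$.

Now replace each kick by the force $X/\delta$ acting for a time $\delta$, using consecutive windows for simultaneous kicks. Compare the two systems with the same noise. Across a window, Gronwall's inequality shows that unit $j$ undergoes the kick up to an error $O(\delta+\operatorname{osc}B_j)$, whose mean is $O(\sqrt\delta)$.

Between windows, apply Gronwall's inequality to the maximum over $j$ of the mean absolute phase difference. For each term, the times at which a delayed argument falls in a window have measure $O(\delta)$, and they contribute $O(\delta)$. The desired function is thus within $O(\sqrt\delta)$ of a response observed at time $t+O(\delta)$. ∎

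### 2. Separation of phases

**Lemma 2.** *For every $t>0$ and every protocol up to time $t$,*

$$
\lim_{\delta\to0}\ \sup_S\ \max_{j\ne k}\ \mathbb P^\pi\big(|e^{i\theta_j(t)}-e^{i\theta_k(t)}|\le\delta\big)=0 .
$$

*Proof.* Consider first the noisy start. Kicks at time $t$ are fixed bi-Lipschitz maps of the circle and may be ignored. Over the last time interval of length $\delta$, the difference $\theta_j-\theta_k$ changes by $O(\delta)$ plus a Gaussian variable. This variable is independent of the past and has variance at least $4\delta/K$. The probability is therefore $O(\sqrt\delta)$.

For the incoherent start, fix the noise and all initial phases except $x=\phi_j$, and put $G(x)=e^{i(\theta_j(t)-\theta_k(t))}$. Adding $2\pi$ to $x$ adds $2\pi$ to $\theta_j$ and changes no other phase. Hence $G$ maps the circle to itself with winding number one.

Kicks are analytic, so the Gronwall argument of Lemma 1 extends all these functions $G$ holomorphically, with a common bound, to a common strip. If the lemma failed, there would be $G_n$ and $\delta_n\to0$ for which the sets $\{|G_n-1|\le\delta_n\}$ have measure bounded below. By Montel's theorem, a subsequence converges uniformly on the circle to an analytic function. The limit equals $1$ on a set of positive measure, and hence everywhere. This contradicts its winding number. ∎

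### 3. Fourier words and relabeling

A *word* $w$ at time $t>0$ consists of *labels* $n\in\mathbb Z^N$ and a finite list of *pending entries* $(k,m,s)$, with integers $m\ne0$ and times $-\bar\tau\le s<t$. It stands for

$$
e_w=\exp\Big[i\,n\cdot\theta(t)+i\sum_{(k,m,s)}m\,\theta_k(s)\Big].
$$

Its *pending size* is $P(w)=\sum|m|$, its *size* is $|w|=|n|_1+P(w)$, and its *type* is the multiset of its nonzero labels.

An *observable* $\Phi$ at time $t$ assigns to each $S$ a complex measure $\Phi_S$ on words, such that

$$
\sup_S\int\rho^{|w|}\,d|\Phi_S|<\infty\quad\text{for some }\rho>1.\tag{A1}
$$

Its *value* is the function $\langle\Phi\rangle_\pi(S)=\int\mathbb E^\pi e_w\,d\Phi_S$. We call $\Phi$ *accessible* if $\langle\Phi\rangle_\pi\in\mathcal R$ for every protocol up to time $t$.

**Lemma 3.** *The following operations preserve accessibility. In (b) and (c), $|n|_1$ is assumed bounded.*

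*(a) Discarding all words that are not of a given type.*

*(b) Replacing every $n_j$ by $g(n_j)$, where $g:\mathbb Z\to\mathbb Z$ and $g(0)=0$.*

*(c) The operation $T_{\ell\to\ell'}$, for $\ell\ne0$ and $\ell'\neq\ell$, which replaces one label equal to $\ell$ by $\ell'$ and sums over the choices.*

*Proof.* Let $E_m=\sum_je^{im\theta_j}\partial_{\theta_j}$ act on the phases at time $t$. On a word, it adds $m$ to $n_j$ with the factor $in_j$ and sums over $j$.

Append the kick generated by $sX$ at time $t$, and differentiate at $s=0$. The difference quotients converge uniformly in $S$ by (A1). Hence $E_{\pm1}$ and $E_{\pm2}$ preserve accessibility. Since $[E_m,E_l]=i(l-m)E_{m+l}$, so does every $E_m$.

Next,

$$
\tfrac12(E_mE_{-m}+E_{-m}E_m)e_w=-\sum_{j,k}n_jn_k\cos[m(\theta_j-\theta_k)]\,e_w .
$$

Average over $m=1,\dots,L$. The average of $\cos mx$ is bounded in modulus by $\min\{1,(L|\sin(x/2)|)^{-1}\}$. By Lemma 2, the value of the terms with $j\ne k$ tends to zero uniformly as $L\to\infty$. Thus multiplication by $|n|_2^2$ preserves accessibility.

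The function $a\mapsto\langle\cos(a|n|_2)\Phi\rangle_\pi$ is holomorphic for $|\operatorname{Im}a|<\log\rho$, and its Taylor coefficients at $0$ lie in $\mathcal R$. So do its values, by the continuation principle. For an integer $R\ge1$,

$$
\frac2L\int_0^L\cos(a\sqrt R)\cos(a|n|_2)\,da\longrightarrow\mathbf 1\{|n|_2^2=R\}\qquad(L\to\infty),
$$

uniformly in $n$. Hence the projection $\Pi_R$ onto $|n|_2^2=R$ preserves accessibility. So does $\Pi_0$, by a plain average.

Adding $m\neq0$ to $n_j$ changes $|n|_2^2$ by $2mn_j+m^2$, and this change identifies $n_j$. Therefore, on the range of $\Pi_R$,

$$
T_{\ell\to\ell'}=(i\ell)^{-1}\,\Pi_{R-\ell^2+\ell'^2}\,E_{\ell'-\ell},
$$

which proves (c). For $\ell'>\sqrt R$, the product $T_{\ell'\to\ell}T_{\ell\to\ell'}$ multiplies a word by its number of labels equal to $\ell$. Only finitely many types have $|n|_2^2=R$, and polynomials in these counts select any one of them. This proves (a).

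On a type with $\nu$ labels equal to $\ell$, the operator $T_{\ell\to\ell'}^\nu/\nu!$ replaces all of them. Passing through unused intermediate labels gives (b). ∎

### 4. Time evolution

Let $t>0$, and suppose there is no kick in $(t,t+\delta]$. Itô's formula, applied between consecutive pending times and then iterated, expresses the mean of a word at time $t+\delta$ through words at time $t$. The current time $s$ runs backward under three rules.

- The weight is multiplied by $\exp(-\int\sum_jD_jn_j^2\,ds)$.
- When $s$ reaches the time of a pending entry $(k,m,s)$, the entry *arrives*: it is removed, and $m$ is added to $n_k$.
- An *interaction* through a term $\alpha$ of unit $j$ has the factor $in_j\gamma_{j\alpha}\,ds$. It adds $m_0$ to $n_j$ and appends the entries $(k_l,m_l,s-\tau_l)$. Entries with zero delay arrive at once.

Let $A$ be the total size of the original pending entries that arrive during the step. An interaction increases the size by at most $M$. Hence the total absolute weight of the contributions with $\nu$ interactions is at most

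$$
u_\nu=\frac{(K\delta)^\nu}{\nu!}\prod_{i=0}^{\nu-1}(|n|_1+A+iM),\qquad\sum_\nu x^\nu u_\nu=(1-KMx\delta)^{-(|n|_1+A)/M}.\tag{A2}
$$

The remainder after $\nu$ iterations obeys the same bound, so the expansion converges for $KM\delta<1$. We denote its sum by $U_\delta$.

If $\Phi$ satisfies (A1) with $\rho=2$ and $\delta$ is small, then $U_\delta\Phi$ satisfies (A1) with $\rho=3/2$. The two observables have the same value for every protocol up to time $t$. Thus $U_\delta$ preserves accessibility.

### 5. Freezing the dynamics

Call $\Phi$ *regular* if $|n|_1$ is bounded and

$$
\|\Phi\|=\sup_S\int2^{P(w)}\,d|\Phi_S|<\infty .
$$

For regular $\Phi$, let $\operatorname{dist}(\Phi)$ be its distance in this norm from the regular accessible observables. Distance zero implies accessibility. By Lemma 3(a), approximants may be taken with the same bound on $|n|_1$ as $\Phi$. Hence each operation of Lemma 3 increases $\operatorname{dist}$ by at most a constant factor.

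The *freezing operator* $I_h$ changes the current time from $t+h$ to $t>0$, lets the entries with times $s\ge t$ arrive, and does nothing else.

**Lemma 4.** *If $\Phi$ is regular and its words have bounded size, then $\operatorname{dist}(I_h\Phi)\le\operatorname{dist}(\Phi)$.*

*Proof.* Let $B\ge1$ bound the size, fix an integer $Q>2\max\{B,M,4\}$, and put $\delta=h/L$. For $c=1,2,3$, define $Z_c$ on words with $|n|_1\le B$ as follows.

1. Multiply all labels by $cQ$.
2. Apply $U_\delta$, and keep the words with $|n|_1\le4QB$.
3. Write each label as $cQx'+x''$ with $-cQ/2<x''\le cQ/2$, and replace it by $x'+x''$.
4. Keep the words with $|n|_1\le B$.

If step 2 changes the labels by a vector $d$ with $|d|_1<Q/2$, then step 3 returns $n+d$, independently of $c$. The operator

$$
Z=3Z_1-3Z_2+Z_3
$$

preserves accessibility, and its coefficients evaluate a quadratic polynomial in $c$ at $c=0$. Consider a word $w$ with pending size $P$ and arriving size $A$.

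*Case $A=0$.* By (A2), $Z_cw$ equals $I_\delta w$, plus a one-interaction term proportional to $c$, plus a noise term proportional to $c^2$, up to an error of norm $C\delta^22^P$. Hence $\|Zw-I_\delta w\|\le C\delta^22^P$.

*Case $0<A<Q/2$.* Up to an error of norm $C\delta2^P$, the result $Zw$ is $I_\delta w$, or zero if step 4 discards that word. Hence $\|Zw\|\le(\frac12+C\delta)2^P$.

*Case $A\ge Q/2$.* With $\beta=(1-KM2^M\delta)^{-1/M}$, Eq. (A2) gives $\|Zw\|\le7\cdot2^{P-A}\beta^{3QB+A}$. This is at most $2^P$ for small $\delta$, because $A>4$ and $\beta\to1$.

Therefore $\|Z\|\le1+C\delta^2$ for small $\delta$. Under repeated freezing, a word of size at most $B$ is never discarded and never falls in the third case. It falls in the second case at most $B$ times. Telescoping gives

$$
\|Z^Lw-I_hw\|\le C(1+C\delta^2)^L(L\delta^2+B\delta)=O(\delta).
$$

If $\Phi'$ is a regular accessible approximant of $\Phi$, then $Z^L\Phi'$ is regular and accessible, and

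$$
\|I_h\Phi-Z^L\Phi'\|\le O(\delta)+(1+C\delta^2)^L\|\Phi-\Phi'\|.
$$

Let $L\to\infty$. ∎

## Appendix B: Inference of motif densities

A *weight* on a finite set $V$ is a family $W_S(\varphi)$, indexed by injective maps $\varphi$ from $V$ to the units, with $\sup_S\sum_\varphi|W_S(\varphi)|<\infty$. For distinct nonzero integers $\ell_b$, define

$$
\Phi_W(t)=\sum_\varphi W_S(\varphi)\exp\Big[i\sum_{b\in V}\ell_b\,\theta_{\varphi(b)}(t)\Big].
$$

Call $W$ *readable* if $\Phi_W(t)$ is accessible for all $t>0$. By Lemma 3(b), this does not depend on the labels. Erasing them with $g\equiv0$ shows that $\sum_\varphi W(\varphi)\in\mathcal R$ for every readable $W$.

Lemma 1 and the operator $E_0$ show that $p_{\varphi(o)}$ is readable. To prove Theorem 1(a), it remains to show that readability survives multiplication by $D_{\varphi(a)}$ and by $\kappa_e$.

### 1. Multiplication by the drift

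Let $W$ be readable and $a\in V$. Fix an integer $Q>2M$ and put $\ell_a=Q$. Give the other vertices distinct multiples of $Q$ that are at least $4Q$.

Let $w(\varphi,\alpha,s)$ be the word at time $t$ obtained by placing these labels according to $\varphi$, adding $m_0$ at $\varphi(a)$, and appending the entries $(k_l,m_l,s-\tau_l)$ of $\alpha$. Entries with times at least $t$ have arrived. Put

$$
\Psi_\delta(t)=\frac1\delta\int_t^{t+\delta}ds\sum_\varphi W(\varphi)\sum_\alpha\gamma_{\varphi(a)\alpha}\,w(\varphi,\alpha,s).
$$

**Lemma 5.** *We have $\operatorname{dist}(\Psi_\delta(t))=O(\delta)$, and $WD_{\varphi(a)}$ is readable.*

*Proof.* For $c=1,2,3$, apply $U_\delta$ to $\Phi_W(t+\delta)$ with the label of $a$ changed to $cQ$. Keep the words with $|n|_1\le\sum_b\ell_b+2Q+M$. Then subtract $(c-1)Q$ from every label within distance $M$ of $cQ$.

The result is regular and accessible. Words with at most one interaction are now independent of $c$. By (A2), the result equals

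$$
\Xi+c\,iQ\delta\,\Psi_\delta(t)-c^2Q^2\delta\,\Phi_{WD_{\varphi(a)}}(t)+O(\delta^2)\tag{B1}
$$

in norm, where $\Xi$ does not depend on $c$. Extract the coefficients of $c$ and $c^2$ by interpolation, and divide by $\delta$. The first gives the bound on $\Psi_\delta$. The second gives readability as $\delta\to0$. ∎

### 2. Adding a hyperedge

Let $e$ have target $a$ and sources $b_1,\dots,b_r$, and put $V'=V\cup\{b_1,\dots,b_r\}$. We set $\ell_b=0$ for new vertices.

Start from $\Psi_\delta(t+\bar\tau)$ and apply $I_h$ a total of $L$ times, where $h=\bar\tau/L$. Before the first application (stage $0$) and after the $i$th (stage $i$), we record the changes of labels. Specifically, a label $\ell+m$, with $\ell\in\{0\}\cup\{\ell_b\}$ and $0<|m|\le M$, is replaced by a code $[\ell,m,i]$. The codes are distinct unused positive multiples of $Q$.

The sources of a term are distinct and differ from its target, so each unit is recorded at most once. After stage $L$, no entry is pending. A source with delay $\tau$ is recorded at a stage $i$ with $|ih-\tau|\le h+\delta$.

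For each $(i_1,\dots,i_r)\in\{0,\dots,L\}^r$, consider the following labeling $\lambda$ of $V'$. The source $b_l$ has the label $[\ell_{b_l},m_l,i_l]$. The target has the label $[\ell_a,m_0,0]$ if $m_0\ne0$. All remaining labels are unchanged.

Select the type of $\lambda$ and multiply by $f(i_1h,\dots,i_rh)$. Then apply $T_{\lambda_b\to\ell_b'}$ successively for $b\in V'$, with fixed distinct unused labels $\ell'_b$. This sums over all injective placements of $V'$ compatible with the word, even when two new vertices have the same code. Finally, sum over $(i_1,\dots,i_r)$.

A placement $\varphi$ and a term $\alpha$ contribute exactly once if $\alpha$ matches $e$, and otherwise not at all. The result is therefore $\Phi_{W\kappa_e}(t)$, with each delay inside $f$ moved by at most $h+\delta$. By Lemmas 3–5,

$$
\operatorname{dist}(\Phi_{W\kappa_e}(t))\le C_L\,\delta+C\,\omega_f(h+\delta),
$$

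where $\omega_f$ is the modulus of continuity of $f$, and $C$ does not depend on $L$. Let $\delta\to0$ and then $L\to\infty$. Thus $W\kappa_e$ is readable, which proves Theorem 1(a). ∎

### 3. Responses from motif densities

Fix $H$ and $T>0$, and consider incoherent starts. Put $\xi_j(t)=\phi_j+\sqrt{2D_j}B_j(t)$ on $[0,T]$. Negative time arguments are replaced by $0$.

Take a motif in which every source is new. A *tree expression* is a family

$$
X_j(t)=\sum_{\psi:\ \psi(o)=j}\ \sum_{(\alpha_e)}\ \prod_e\gamma_{\psi(a_e)\alpha_e}\ G\big(t,\boldsymbol\tau,(\xi_{\psi(b)})_b\big).
$$

Here $\psi$ need not be injective, $a_e$ is the target of $e$, the term $\alpha_e$ matches $e$, and $\boldsymbol\tau$ lists the delays. The function $G$ is bounded, continuous, and independent of $S$.

Let $\mathcal A$ be the closed span of tree expressions in the supremum norm over $S$, $j$, $t$, and the randomness. Gluing roots shows that $\mathcal A$ is an algebra. It contains $e^{im\xi_j(t)}$ and is closed under time integration against step functions.

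It is also closed under substituting its elements for the factors $e^{im\theta_k}$ in (2). This substitution is a bounded multilinear operation by (3). For each choice of modes it adds one hyperedge, with a factor $1/r!$ for the ordering of the sources.

By induction, each Picard iterate of (1) has the form $\xi_j+u_j$ with $u\in\mathcal A$, so its exponentials lie in $\mathcal A$. The iterates converge uniformly by (3). Hence $\cos\theta_j(t)$ belongs to $\mathcal A$.

It remains to evaluate $\mathbb E\sum_jp_jX_j(t)$. Group the maps $\psi$ according to which vertices they identify. Each group is a sum over injective placements of a quotient motif, and it vanishes if two vertices of one hyperedge are identified.

The paths $\xi_j$ are independent. Within each group, $\mathbb EG$ is therefore a fixed continuous function of the delays and of the noise intensities of the placed units. Approximating this function uniformly by polynomials gives linear combinations of the densities (6). The error is uniform because the total absolute weight is at most $\prod_e(r_e!\,K)$, where $r_e$ is the number of sources of $e$. This proves Theorem 1(b). ∎

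## Appendix C: Hidden units

### 1. For unforced hidden units

Only the implication (i)$\Rightarrow$(ii) of Theorem 2 needs a new proof. Enlarge $\mathcal S$ by allowing any set of hidden units to be unforced. Sections A1–A4 hold unchanged if kicks, $E_m$, $|n|_2$, types, and relabelings refer to the forced units only. The same convention applies to the truncation in Lemma 5. We shall not use freezing.

Let $F$ contain a hyperedge $e_*$ with $r\ge q$ sources. Since the $S_n$ have no delays, we may take every $f$ to be $1$.

For each factor $\kappa_e$ in (6), use the operator that extracts $\Psi_\delta$ from (B1), with its own step $\delta_i$. Follow it immediately by the stage-$0$ recording and the selection of Sec. B2, with $i_1=\dots=i_r=0$. For a factor $D_{\varphi(b)}$, extract the coefficient of $c^2$ instead, and select the original type. Apply these operators in order to $\sum_jp_je^{i\theta_j}$, relabeling between them as required, and erase the labels. Let $Y(S)$ be the value of the result without kicks.

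Expand all the operators $U_{\delta_i}$ at once. Whatever the interaction times, $n_j$ vanishes unless $j$ has already appeared in the expansion. Also, $|n_j|$ is at most a constant plus the sum of the $|m|$ deposited on $j$. The factors of the $i$th interaction thus have majorants independent of the times, with sum at most $Ci$.

Integration over ordered times bounds the contributions with $\nu$ interactions by

$$
\frac{C}{\prod_i\delta_i}\Big(C\sum_i\delta_i\Big)^\nu .\tag{C1}
$$

For small steps, this series converges even with the weight $2^{|w|}$. All intermediate observables are therefore accessible, and $Y\in\mathcal R$.

On a fully forced system without delays, each operator maps $\Phi_W$ to an observable of the same form. By (B1), it multiplies $W$ by the intended factor, up to an error $O(\delta_i)\sum_\varphi|W|$. Hence

$$
Y(S_n)=\mu_F(S_n)+O\Big(\sum_i\delta_i\Big).\tag{C2}
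$$

Now consider a $q$-body system, and let $\delta_*$ be the step belonging to $e_*$. An interaction *touches* this step if it occurs in it, or if one of its entries arrives in it. This confines its time to a set of measure at most $(M+1)\delta_*$.

Confining one or two interaction times in this way replaces one or two factors $\sum_i\delta_i$ in (C1) by $O(\delta_*)$, at the cost of a power of $\nu$. Apart from the prefactor in (C1), contributions with one touching interaction thus have total weight $O(\delta_*)$. Those with at least two have total weight $O(\delta_*^2)$. The contributions with at most one touching interaction are as follows.

- If none touches the step, the type is unchanged, and the selection discards the word.
- If the touching interaction occurs during the step at the tagged target, it changes at most $q-1<r$ other labels. The word is again discarded.
- Otherwise, the labels change by at most $M$, and the contribution is independent of $c$ up to a noise factor $1+O(\delta_*)$. Extracting the coefficient of $c$ cancels these contributions up to $O(\delta_*^2)$.

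With the other steps fixed, we conclude that $Y=O(\delta_*)$ uniformly on $q$-body systems.

Under (i), we have $Y(S_n)-Y(S_n')\to0$ for the imitating sequence $S_n'$. Let $n\to\infty$ in (C2), then $\delta_*\to0$, and then let the other steps tend to zero. This gives $\mu_F(S_n)\to0$ and proves Theorem 3(a). ∎

### 2. For fast hidden units

We use fast mediators, in the spirit of the gadgets that reduce many-body Hamiltonians to two-body ones [20]. Expand the terms with $r\ge2$ into products of sines and cosines $g_l$, and apply

$$
g_1\cdots g_r=\frac1{2^rr!}\sum_{\epsilon\in\{\pm1\}^r}\epsilon_1\cdots\epsilon_r\,(\epsilon_1g_1+\dots+\epsilon_rg_r)^r .
$$

The many-body part of $v_j$ becomes $\sum_\beta c_\beta\,g_{0,\beta}(\theta_j)\,x_\beta^{r_\beta}$, with real coefficients satisfying $\sum_\beta|c_\beta|\le C$. Each $x_\beta$ has the form

$$
x(t)=\frac1{2r}\sum_{l=1}^r\epsilon_l\,g_l\big(\theta_{k_l}(t-\tau_l)\big),\qquad|x|\le\tfrac12 .
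$$

For each $\beta$, add a noiseless hidden unit with an independent uniform initial phase and

$$
\dot\psi=\Lambda(x-\sin\psi)+H(\psi,t).
$$

Replace $x^r$ by $\sin^r\psi$ in $v_j$. The resulting system $S_\Lambda$ is pairwise. Its degree is at most $M$, since $|m_0|+r\le M$. Its original units have drifts bounded independently of $\Lambda$, so $\mathbb E|x(s)-x(s')|\le C|s-s'|^{1/2}$ for $|s-s'|\le1$.

Let $\Lambda>2\sup|H|$. Modulo $2\pi$, the phase $\psi$ can cross neither $\pi/2$ upward nor $-\pi/2$ downward. Hence $|\psi(s)-\psi(0)|\le2\pi$.

On a time interval of length $h\le1$, let $x_0$ be the initial value of $x$, and put $\zeta=\sin\psi-x_0$. Then

$$
\frac d{ds}(-\cos\psi-x_0\psi)=\zeta\,[\Lambda(x-x_0)-\Lambda\zeta+H].
$$

Integration gives $\int\zeta^2ds\le C/\Lambda+C\int|x-x_0|\,ds$. Summing over intervals, we obtain

$$
\mathbb E\int_0^t(\sin\psi-x)^2ds\le C\Big(\frac1{\Lambda h}+\sqrt h\Big)=O(\Lambda^{-1/3})\qquad\text{for }h=\Lambda^{-2/3}.
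$$

Each original unit of $S_\Lambda$ therefore satisfies the equation of $S$ up to an error whose absolute time integral has mean $O(\Lambda^{-1/6})$. Use the same initial phases and noise in both systems. Gronwall's inequality gives $\max_j\mathbb E|\theta_j^\Lambda(t)-\theta_j(t)|=O(\Lambda^{-1/6})$, which proves Theorem 3(b). ∎

## References

[1] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, Berlin, 1984).

[2] I. León and D. Pazó, Phase reduction beyond the first order: The case of the mean-field complex Ginzburg–Landau equation, Phys. Rev. E **100**, 012211 (2019).

[3] T. Tanaka and T. Aoyagi, Multistable attractors in a network of phase oscillators with three-body interactions, Phys. Rev. Lett. **106**, 224101 (2011).

[4] P. S. Skardal and A. Arenas, Higher order interactions in complex networks of phase oscillators promote abrupt synchronization switching, Commun. Phys. **3**, 218 (2020).

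[5] P. Villegas and S. Meloni, Is higher-order physics different?, arXiv:2609.20759 (2026).

[6] A. Arenas, F. Battiston, and A. Gabrielli, When higher-order interactions matter: reducibility, parsimony, and microscopic organization, arXiv:2609.20039 (2026).

[7] F. J. Pérez-Reche, Higher-order interactions in complex systems: Mechanisms, behaviour, representation and reducibility, arXiv:2609.20142 (2026).

[8] F. Malizia *et al.*, Reconstructing higher-order interactions in coupled dynamical systems, Nat. Commun. **15**, 5184 (2024).

[9] Y. Y. Yamaguchi and Y. Terada, Reconstruction of phase dynamics from macroscopic observations based on linear and nonlinear response theories, arXiv:2301.02173 (2023).

[10] M. Choi and Y. Y. Yamaguchi, Inferring coupling strength and natural frequency distribution in coupled Stuart–Landau oscillators using linear response, arXiv:2604.12444 (2026).

[11] N. Kiran and T. Pereira, Unique reconstruction from mean-field measurements, arXiv:2506.00301 (2025).

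[12] F. Coppini, A note on Fokker–Planck equations and graphons, arXiv:2102.04505 (2021).

[13] C. Male, Traffic distributions and independence: Permutation invariant random matrices and the three notions of independence, Mem. Amer. Math. Soc. **267** (2020).

[14] P.-E. Jabin, D. Poyato, and J. Soler, Mean-field limit of non-exchangeable systems, arXiv:2112.15406 (2021).

[15] R. I. Oliveira, G. H. Reis, and L. M. Stolerman, Interacting diffusions on sparse graphs: hydrodynamics from local weak limits, arXiv:1812.11924.

[16] D. Lacker, K. Ramanan, and R. Wu, Local weak convergence for sparse networks of interacting processes, arXiv:1904.02585 (2019).

[17] R. Hermann and A. J. Krener, Nonlinear controllability and observability, IEEE Trans. Autom. Control **22**, 728 (1977).

[18] L. Galeati, On the convergence of stochastic transport equations to a deterministic parabolic one, Stoch. Partial Differ. Equ. Anal. Comput. **8**, 833 (2020).

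[19] K. Temme, S. Bravyi, and J. M. Gambetta, Error mitigation for short-depth quantum circuits, Phys. Rev. Lett. **119**, 180509 (2017).

[20] J. Kempe, A. Kitaev, and O. Regev, The complexity of the local Hamiltonian problem, SIAM J. Comput. **35**, 1070 (2006).
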